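# Efron–Stein and Gradient Inequalities for Stable Genetic Particle Systems with Applications to Nonlinear Filtering

Claude

*Autonomous unpublished manuscript*

We consider genetic type particle systems with multinomial selection, fitness functions uniformly bounded above and below, and arbitrary mutation kernels. We prove that if the limiting nonlinear equation is exponentially stable in total variation, then every function of the $N$ particles alive at a given time satisfies the Efron–Stein inequality, with a constant independent of $N$ and of time. The same holds for an exponential form of this inequality and for Talagrand's convex distance inequality, and the maximal correlation between two generations decays at a rate independent of $N$. Each of these properties, required for all starting times and initial laws, is equivalent to the stability of the limiting equation. The main step is a pointwise gradient estimate for the $N$-particle semigroup, obtained by comparison with a critical branching process.

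KEY WORDS: Interacting particle systems; Efron–Stein inequality; gradient estimates; concentration of measure; filter stability.

## 1. INTRODUCTION

### 1.1. Background and Motivations

A particle filter or a genetic algorithm returns $N$ points at each time, and these are commonly treated as a sample from the distribution being approximated. They are not independent. They share ancestors, a positive fraction of them may be duplicates, and their joint law may be almost singular with respect to the corresponding product measure. One would like to know how much of the theory of independent samples survives, and whether it survives over long times.

Del Moral and Ledoux [14] took up this question for empirical processes. Under entropy conditions they proved Glivenko–Cantelli and Donsker theorems, exponential bounds with time dependent constants, and a time-uniform mean error bound when the limiting equation is exponentially stable. Time-uniform bounds at the rate $N^{-1/2}$ are now classical under mixing conditions [9]. Del Moral and Rio [15] obtained Hoeffding, Bernstein and Bennett inequalities for one test function, and Del Moral, Hu and Wu [13] treated classes with finite entropy integral. For unbounded potentials and noncompact spaces, see Whiteley [22] and the recent papers of Del Moral and Gerber [10] and Del Moral, Gerber and Jasra [11]. These error bounds concern averages of test functions over the particles, and suprema of such averages.

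For independent variables there is a more basic principle, which applies to every function $F$. The inequality of Efron and Stein [16], in the form given in [5, Theorem 3.1], states that

$$\operatorname{Var}F\le\sum_{j=1}^N\mathbb E\,(F-F^{(j)})^2\tag{1.1}$$

whenever $F^{(j)}$ does not depend on the $j$th variable. It justifies the jackknife. Its entropic counterpart underlies the method of Ledoux [18], which recovers the convex distance inequality of Talagrand [21] among many others.

We show that (1.1) holds for the particle system, up to a constant independent of $N$ and of time, exactly when the limiting equation is exponentially stable. The fitness functions are assumed bounded above and below, as in the time-uniform theorem of [14]. Selection need not be weak, and the mutation kernels need not have densities.

The closest earlier result we know on the law of the whole population is due to Karjalainen, Lee, Singh and Vihola [17]. They prove that the population forgets its initial state in $O(\log N)$ steps when the mutation kernels have densities bounded above and below. This will follow here from stability alone.

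### 1.2. Description of the Model

Let $E$ be a Polish space. All functions are measurable, and $\|\mu\|=|\mu|(E)$ is the total variation norm of a signed measure. We are given Markov kernels $K_n$ on $E$ and fitness functions $g_n$, $n\ge1$. Throughout the paper we assume

**(H1)** There is $a\ge1$ such that $a^{-1}\le g_n\le a$ for all $n$.

For a nonzero finite positive measure $\mu$, put

$$\phi_n(\mu)(f)=\frac{\mu(g_nK_nf)}{\mu(g_n)},\qquad \phi_{p,n}=\phi_n\circ\cdots\circ\phi_{p+1}.$$

A *configuration* is a nonempty finite sequence $z=(z^1,\dots,z^m)$ in $E$. We also write $z$ for the measure $\sum_i\delta_{z^i}$, and $z^{(i)}$ for the configuration with $z^i$ deleted.

The particle system is the Markov chain $\xi_n\in E^N$, $N\ge2$, such that $\xi_n$ has law $\phi_n(z)^{\otimes N}$ given $\xi_{n-1}=z$. Thus each new particle independently selects a parent $z^i$ with probability proportional to $g_n(z^i)$, and then moves according to $K_n(z^i,\cdot)$. We say that the system is *started from* $(p,\mu)$ if $\xi_p$ has law $\mu^{\otimes N}$. The empirical measure $\pi_n^N=N^{-1}\sum_j\delta_{\xi_n^j}$ then approximates $\pi_n=\phi_{p,n}(\mu)$.

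Exponential stability is the following property.

**(H2)** There are $\Lambda<\infty$ and $\gamma>0$ such that, for all $0\le p\le n$ and all probability measures $\mu,\mu'$,

$$\|\phi_{p,n}(\mu)-\phi_{p,n}(\mu')\|\le\Lambda e^{-\gamma(n-p)}.$$

It holds, whatever the value of $a$, if for some $m\ge1$ and $\varepsilon>0$,

$$K_{p+1}\cdots K_{p+m}(x,\cdot)\ge\varepsilon\,K_{p+1}\cdots K_{p+m}(y,\cdot)\quad\text{for all }p,x,y\tag{1.2}$$

(see [12] and [9, Section 4.3]). It also holds if the Dobrushin coefficients of the $K_n$ are bounded by a number smaller than $a^{-2}$, since reweighting by $g_n$ is $a^2$-Lipschitz in total variation. The latter case allows kernels that leave a particle in place with positive probability.

### 1.3. Statement of the Main Results

A *statistic* is a bounded function $F:E^N\to\mathbb R$, together with bounded functions $F^{(1)},\dots,F^{(N)}$ such that $F^{(j)}$ does not depend on the $j$th coordinate. No symmetry is required. Set

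$$D_jF=F-F^{(j)},\qquad\Gamma(F)=\sum_{j=1}^N(D_jF)^2,\qquad\Delta(F)=\max_j\|D_jF\|_\infty .$$

For $p<n$, let $P_{p,n}F(z)$ be the expectation of $F(\xi_n)$ when generation $p$ is $z$ and all later generations have $N$ particles. This makes sense for a configuration $z$ of any size. We make $P_{p,n}F$ a statistic by deleting particles:

$$D_iP_{p,n}F(z)=P_{p,n}F(z)-P_{p,n}F(z^{(i)}),\qquad z\in E^N .$$

By convention, $P_{n,n}F$ is the statistic $F$.

**Theorem 1 [Gradient estimate].** *Assume (H1) and (H2). There are $C,c>0$, depending only on $a,\Lambda,\gamma$, such that for all $N\ge2$, all $p\le n$ and every statistic $F$,*

$$\Gamma(P_{p,n}F)\le Ce^{-c(n-p)}\,P_{p,n}\Gamma(F)\quad\text{everywhere on }E^N,\tag{1.3}$$

$$\Delta(P_{p,n}F)\le Ce^{-c(n-p)}\,\Delta(F).\tag{1.4}$$

Inequality (1.3) has the form of the gradient bound for diffusions of positive curvature [2], with deletion of a particle in place of differentiation.

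For a nonempty compact set $A\subset E^N$, Talagrand's convex distance is

$$d(x,A)=\sup_{\alpha\in\mathbb R_+^N,\ |\alpha|_2\le1}\ \inf_{y\in A}\ \sum_j\alpha_j1_{\{x^j\ne y^j\}}.$$

**Theorem 2.** *Assume (H1). The following are equivalent. In (b)–(f), the constants $C,c>0$ must not depend on $N\ge2$, on the starting point $(p,\mu)$, on the times $p\le q\le n$, or on the functions and sets involved.*

*(a) The stability condition (H2) holds.*

*(b) The gradient estimate (1.3) holds.*

*(c) [Efron–Stein] For every statistic $F$,*

$$\operatorname{Var}F(\xi_n)\le C\,\mathbb E\,\Gamma(F)(\xi_n).$$

*(d) [Exponential Efron–Stein] For every statistic $F$ with $\Delta(F)\le1/C$,*

$$\mathbb E\exp\big(F(\xi_n)-\mathbb EF(\xi_n)\big)\le\mathbb E\exp\big(C\,\Gamma(F)(\xi_n)\big).$$

*(e) [Convex distance] For every nonempty compact $A\subset E^N$,*

$$\mathbb P(\xi_n\in A)\ \mathbb E\exp\big(d(\xi_n,A)^2/C\big)\le1 .$$

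*(f) [Decay of correlations] For all bounded $F,G:E^N\to\mathbb R$,*

$$\operatorname{Cov}\big(F(\xi_q),G(\xi_n)\big)^2\le Ce^{-c(n-q)}\operatorname{Var}F(\xi_q)\operatorname{Var}G(\xi_n).$$

*When (a) holds, all the constants depend only on $a,\Lambda,\gamma$.*

By truncation, (c) extends to square integrable $F$ and $F^{(j)}$. The constants given by the proof are large, and we do not track them.

**Remark 1.** With the best choice of the $F^{(j)}$, (c) bounds the variance by a constant times the sum of the expected conditional variances given all particles but one. The corresponding statement for entropy is false, so Theorem 2 cannot be deduced from entropy tensorization criteria such as [7].

Indeed, let $E=[0,1]$, $g_n=1$ and $K_n(x,\cdot)=\frac12\delta_x+\frac12\mathrm{Leb}$, so that (H2) holds. Start $N=2$ particles from $(0,\mathrm{Leb})$. The law of $\xi_1$ is uniform on the diagonal with probability $1/8$, and uniform on the square otherwise. The indicator of $[0,\varepsilon]^2$ has entropy at least $\frac\varepsilon8\log\frac1\varepsilon$, while its two expected conditional entropies are each at most $\varepsilon/e$. Stannat [20] found a similar failure of the logarithmic Sobolev inequality for Fleming–Viot diffusions.

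Theorem 1 is proved in Section 2. The effect of deleting an ancestor is written exactly as a weighted sum of the effects of deleting single particles $T$ generations later. A direct bound on the weights grows exponentially in $T$, at a rate which stability cannot offset. However, the descendants of one particle behave like a critical branching process, so most side branches of an ancestral line die out. Averaging over these branches reduces the second moment of the weights to $O(T^{1/2})$. With probability $1-O(T^{-3/4})$, no side branch from the first $T^{1/4}$ generations survives, and during these generations the line forgets its origin. The product of the two bounds tends to zero.

Theorem 2 is proved in Section 3, and Section 4 contains applications.

## 2. THE GRADIENT ESTIMATE

We assume (H1) and (H2) in this section. The letters $C,c$ denote positive constants depending only on $a,\Lambda,\gamma$, and $C_T$ may also depend on an integer $T$. Their values may change from line to line. Most of the work goes into the following statement.

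**Proposition 1.** *There are integers $T$ and $N_0$, depending only on $a,\Lambda,\gamma$, such that for $N\ge N_0$, all $p$ and every statistic $F$,*

$$\Gamma(P_{p,p+T+1}F)\le\tfrac12P_{p,p+T+1}\Gamma(F),\qquad\Delta(P_{p,p+T+1}F)\le\tfrac12\Delta(F).$$

The hypotheses are invariant under a shift of time, so we take $p=0$. Fix $T\ge16$ and $z\in E^N$, and run the system from $\xi_0=z$. All estimates below are uniform in $z$. Put $\eta_0=z/N$, $\eta_p=\phi_{0,p}(\eta_0)$, and

$$Q_p(x,dy)=\frac{g_p(x)K_p(x,dy)}{\eta_{p-1}(g_p)},\qquad Q_{p,q}=Q_{p+1}\cdots Q_q,\qquad h_{p,q}=Q_{p,q}1 .$$

Then $\eta_pQ_{p,q}=\eta_q$, and in particular $\eta_p(h_{p,q})=1$. Let $X=(X_0,\dots,X_T)$ denote the Markov chain with transitions

$$R_p(x,dy)=\frac{Q_p(x,dy)\,h_{p,T}(y)}{h_{p-1,T}(x)},$$

and write $R_{p,q}=R_{p+1}\cdots R_q$. We begin with three lemmas. The first collects standard facts.

**Lemma 1.** *(i) For $p\le q$ we have $c\le h_{p,q}\le C$ and $|h_{p,q+1}-h_{p,q}|\le Ce^{-\gamma(q-p)}$. For $p\le q\le T$,*

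$$\|R_{p,q}(x,\cdot)-R_{p,q}(y,\cdot)\|\le Ce^{-\gamma(q-p)}.$$

*(ii) Let $\zeta_0,\dots,\zeta_T$ be configurations of deterministic sizes at least $N/2$, with $\zeta_0$ equal to $z$ or to some $z^{(i)}$. Suppose that, given the past, $\zeta_p$ is an independent sample from a law within $C/N$ of $\phi_p(\zeta_{p-1})$. Then the normalized empirical measure $\bar\zeta_p$ satisfies*

$$\|\bar\zeta_p(f)-\eta_p(f)\|_2\le C_TN^{-1/2}\|f\|_\infty .$$

*Proof.* The ratio

$$\frac{h_{p,q+1}(x)}{h_{p,q}(x)}=\frac{\phi_{p,q}(\delta_x)(g_{q+1})}{\phi_{p,q}(\eta_p)(g_{q+1})}$$

lies in $[a^{-2},a^2]$ and differs from $1$ by at most $a^2\Lambda e^{-\gamma(q-p)}$. This gives the bounds on $h$. The measure $R_{p,q}(x,\cdot)$ is $\phi_{p,q}(\delta_x)$ reweighted by $h_{q,T}$, which gives the rest of (i).

For (ii), each sampling step adds an $L^2$ error of order $N^{-1/2}$. We conclude by induction, using the identity

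$$\phi_p(\mu)(f)-\eta_p(f)=\frac{(\mu-\eta_{p-1})\big(g_p(K_pf-\eta_p(f))\big)}{\mu(g_p)}.\qquad\square$$

Consider now one transition, with fitness $g$ and kernel $K$, from a configuration $y$ of $m\ge2$ parents to $m'\le2m$ children $\xi^j$. Let $w_i=g(y^i)/y(g)$. Let $A_j$ be the index of the parent of child $j$, and $k_i$ the number of children of parent $i$. By (H1), $w_i\le a^2/m$ and $(1-w_i)^{-m'-1}\le C$. The variable

$$L_i=1_{\{k_i=0\}}(1-w_i)^{-m'}\le C$$

is the density of the transition from $y^{(i)}$ with respect to the transition from $y$. For $i\ne l$,

$$\operatorname{Cov}(L_i,L_l)=\Big(1-\frac{w_iw_l}{(1-w_i)(1-w_l)}\Big)^{m'}-1\in[-C/m,0].$$

Hence, with $\bar L=m^{-1}\sum_iL_i$,

$$\operatorname{Var}\Big(\sum_i\beta_iL_i\Big)\le C|\beta|_2^2\quad(\beta\in\mathbb R^m),\qquad\|\bar L-1\|_2\le Cm^{-1/2}.\tag{2.1}$$

When $m=m'=N$, we write $P$ for the transition operator and put $\bar DF=N^{-1}\sum_jD_jF$. We also define

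$$\rho_i(s)=1-(1-s)w_i,\qquad\omega_i=\int_0^1\frac{s^{k_i-1}}{\rho_i(s)^N}\,ds,\qquad\tau_i=Nw_i\int_0^1\frac{s^{k_i}}{\rho_i(s)^{N+1}}\,ds,$$

with $\omega_i=0$ if $k_i=0$. Note that

$$k_i\omega_i\le C,\qquad\tau_i\le C.\tag{2.2}$$

**Lemma 2.** *For every statistic $F$,*

$$D_iPF(y)=\mathbb E\Big[\omega_i\sum_{j:A_j=i}D_jF(\xi)-\tau_i\,\bar DF(\xi)\Big].\tag{2.3}$$

*Moreover,*

$$\Gamma(PF)\le C\,P\Gamma(F),\qquad\Delta(PF)\le C\Delta(F),\qquad\Gamma(PF)\le C\big(P(F^2)-(PF)^2\big).\tag{2.4}$$

*Proof.* Multiplying the fitness of parent $i$ by $s\in[0,1]$ changes the law of the independent pairs $(A_j,\xi^j)$ by the density $\prod_j\ell_j(s)$, where $\ell_j(s)=s^{1_{\{A_j=i\}}}/\rho_i(s)$. Therefore

$$D_iPF(y)=\int_0^1\sum_j\mathbb E\Big[\ell_j'(s)\prod_{l\ne j}\ell_l(s)\ F(\xi)\Big]ds .$$

Since $\mathbb E\ell_j'(s)=0$, we may replace $F$ by $D_jF$ in the $j$th term. Formula (2.3) then follows from

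$$\ell_j'(s)\prod_{l\ne j}\ell_l(s)=1_{\{A_j=i\}}\frac{s^{k_i-1}}{\rho_i(s)^N}-\frac{w_is^{k_i}}{\rho_i(s)^{N+1}}.$$

By (2.2), we get $\Delta(PF)\le C\Delta(F)$ and

$$(D_iPF)^2\le C\,\mathbb E\Big[\sum_{j:A_j=i}(D_jF)^2+N^{-1}\Gamma(F)\Big].$$

Summing over $i$ gives the first inequality in (2.4). The third follows by duality from (2.1), because $D_iPF=-\operatorname{Cov}(L_i,F)$. $\square$

Let $\operatorname{Lip}F$ be the largest change of $F$ when one coordinate is altered. We always have $\operatorname{Lip}F\le2\Delta(F)$. Conversely, defining $F^{(j)}$ by freezing the $j$th coordinate gives $\Delta(F)\le\operatorname{Lip}F$. Thus (2.4) implies

$$\operatorname{Lip}(PF)\le C\operatorname{Lip}F.\tag{2.5}$$

The averaged gradient is much smoother than this.

**Lemma 3.** *For every statistic $F$, $\operatorname{Lip}(\bar DPF)\le CN^{-1/2}\Delta(F)$.*

*Proof.* We have $\bar DPF(y)=\mathbb E[(1-\bar L)F(\xi)]$. Let $y'$ differ from $y$ in one coordinate, and use primes for the transition from $y'$. Then $\sum_l|w_l-w_l'|\le C/N$, and the laws of $(A_j,\xi^j)$ and $(A_j',\xi'^j)$ are within $C/N$. Couple them maximally, independently for each $j$. The number $J$ of disagreements satisfies $\mathbb EJ^2\le C$, and

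$$|\bar L-\bar L'|\le C(1+J)/N,\qquad|F(\xi)-F(\xi')|\le2J\Delta(F).$$

Since $\bar L$ and $\bar L'$ have mean one,

$$\bar DPF(y)-\bar DPF(y')=\operatorname{Cov}\big(\bar L'-\bar L,F(\xi)\big)+\mathbb E\big[(1-\bar L')(F(\xi)-F(\xi'))\big].$$

Apply the Cauchy–Schwarz inequality to both terms. In the first, $\operatorname{Var}F(\xi)\le N\Delta(F)^2$ by (1.1). In the second, use (2.1). $\square$

### 2.1. Reduction to a Single Ancestral Line

Fix a statistic $F$ and set

$$H_q=P_{q,T+1}F,\qquad u=D_1H_T,\qquad U^2=\mathbb E\,u(\xi_T)^2 .$$

The statistic $H_T$ is symmetric. By exchangeability and (2.4),

$$NU^2=P_{0,T}\Gamma(H_T)(z)\le C\,P_{0,T+1}\Gamma(F)(z),\qquad U\le\|u\|_\infty\le C\Delta(F).\tag{2.6}$$

Follow the ancestors of particle $1$ of generation $T$. Let $I$ be the index of its ancestor at time $0$. Let $\Omega_p$ be the product of the weights $\omega$ of its ancestors at times $p,\dots,T-1$, with $\Omega_T=1$. The numbers $\theta_i=h_{0,T}(z^i)/N$ add up to one. Define positive measures on $E^N$ by

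$$\nu_p^i(v)=\theta_i^{-1}\,\mathbb E\big[1_{\{I=i\}}\Omega_p\,v(\xi_T)\big],\qquad\nu_p=\sum_i\theta_i\nu_p^i .$$

In particular, $\nu_T$ is the law of $\xi_T$. Finally, put $\chi_1=h_{0,1}$ and $\chi_p=h_{0,p}-h_{0,p-1}$ for $p\ge2$. By Lemma 1, $|\chi_p|\le Ce^{-\gamma p}$.

**Lemma 4.** *We have*

$$D_iH_0(z)=\sum_{p=1}^T\chi_p(z^i)\big(\nu_0^i(u)-\nu_p(u)\big)+e_i,$$

*where $|e|_2\le C_TU$ and $|e|_\infty\le C_TN^{-1/2}\Delta(F)$.*

*Proof.* Put $Y_q=\bar DH_q(\xi_q)$ and $b_q=\mathbb EY_q$ for $1\le q\le T$. Since $Y_q^2\le\Gamma(H_q)(\xi_q)/N$, (2.4) gives $\|Y_q\|_2\le C_TU$.

Fix $0\le p\le T$ and a deterministic $\beta\in\mathbb R^N$. Attach the weights $\beta_p=\beta$ to generation $p$. For $r>p$ put $\beta_r^j=\beta_{r-1}^{A_j}\omega_{A_j}$, where $A$ and $\omega$ refer to the transition from $r-1$ to $r$. By (2.2), we surely have $|\beta_r|_1\le C_T|\beta|_1$ and $|\beta_r|_2\le C_T|\beta|_2$. Iterating (2.3) gives

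$$\mathbb E\sum_i\beta^iD_iH_p(\xi_p)=\mathbb E\sum_j\beta_T^jD_jH_T(\xi_T)-\sum_{q=p+1}^T\mathbb E[\Theta_qY_q],\tag{2.7}$$

where $\Theta_q=\sum_l\beta_{q-1}^l\tau_l$, with $\tau$ taken from the transition from $q-1$ to $q$.

Fix $q>p$. Let $S_r=\sum_j\beta_r^jh_{r,q}(\xi_r^j)$ for $p\le r<q$, and let $S_q=\Theta_q$. We claim that

$$\big|\mathbb E[(\Theta_q-S_p)Y_q]\big|\le C_T\min\big\{|\beta|_2\,U,\ |\beta|_1N^{-1/2}\Delta(F)\big\}.\tag{2.8}$$

Let $\mathcal G_r$ be generated by the particles and their genealogy up to time $r$. Using the generating function of the binomial law, we find for $p<r\le q$ that

$$\mathbb E[S_r\mid\mathcal G_{r-1}]=\frac{\eta_{r-1}(g_r)}{\pi_{r-1}^N(g_r)}\sum_l\beta_{r-1}^l\,h_{r-1,q}(\xi_{r-1}^l)\int_0^1\frac{ds}{\rho_l(s)}.$$

By Lemma 1, this differs from $S_{r-1}$ by at most $C_TN^{-1/2}|\beta|_1$ in $L^2$. Since $|\beta|_1\le N^{1/2}|\beta|_2$ and $U\le C\Delta(F)$, these differences contribute no more than the right side of (2.8).

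It remains to treat $Z_r=S_r-\mathbb E[S_r\mid\mathcal G_{r-1}]$. Given $\mathcal G_{r-1}$, the variable $S_r$ is a sum over the parents $l$. The term of parent $l$ is determined by its children, and is bounded by $C|\beta_{r-1}^l|$ because of (2.2). So if $S_r^{[j]}$ is obtained by resampling the pair $(A_j,\xi_r^j)$, with new parent $A_j'$, then

$$|S_r-S_r^{[j]}|\le C\big(|\beta_{r-1}^{A_j}|+|\beta_{r-1}^{A_j'}|\big).$$

As $w_l\le C/N$, it follows that

$$\sum_j\mathbb E|S_r-S_r^{[j]}|^2\le C_T|\beta|_2^2,\qquad\sum_j\mathbb E|S_r-S_r^{[j]}|\le C_T|\beta|_1 .$$

The first bound and (1.1) give $|\mathbb E[Z_rY_q]|\le C_T|\beta|_2U$.

Next, $\mathbb E[Y_q\mid\mathcal G_r]$ is a function of $\xi_r$. By Lemma 3, (2.4) and (2.5), its Lipschitz constant is at most $C_TN^{-1/2}\Delta(F)$. Expand its conditional covariance with $S_r$ in martingale differences, revealing the pairs $(A_j,\xi_r^j)$ one at a time. Its own differences are bounded by the Lipschitz constant, and those of $S_r$ have $L^1$ norms at most $\mathbb E|S_r-S_r^{[j]}|$. Hence $|\mathbb E[Z_rY_q]|\le C_T|\beta|_1N^{-1/2}\Delta(F)$. This proves (2.8).

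We apply (2.7) and (2.8) twice. First take $p\ge1$ and $\beta^i=1/N$. Then $S_p=\pi_p^N(h_{p,q})$ is within $C_TN^{-1/2}$ of $1$ in $L^2$. By symmetry, the first term on the right of (2.7) is $\nu_p(u)$. Thus

$$\Big|\sum_{q=p}^Tb_q-\nu_p(u)\Big|\le C_TN^{-1/2}U.\tag{2.9}$$

Next take $p=0$ and $\beta$ arbitrary. Now $S_0=\sum_i\beta^ih_{0,q}(z^i)$ is deterministic, and duality gives

$$D_iH_0(z)=h_{0,T}(z^i)\,\nu_0^i(u)-\sum_{q=1}^Th_{0,q}(z^i)\,b_q+e_i',$$

where $e'$ satisfies the two bounds claimed for $e$. Substitute $h_{0,q}=\sum_{p=1}^q\chi_p$, exchange the sums, and use (2.9). $\square$

### 2.2. A Critical Branching Process

Consider the branching process in which the children of an individual at $x$ at time $p$ form a Poisson point process with intensity $Q_{p+1}(x,\cdot)$. Let $\sigma_p(x)$ be the probability that this individual has a descendant at time $T$. Then $\sigma_T=1$ and, for $p<T$,

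$$\sigma_p=1-e^{-\lambda_p},\qquad\lambda_p=Q_{p+1}\sigma_{p+1}.$$

The first assertion below is a form of Kolmogorov's estimate for critical branching.

**Lemma 5.** *For $p<T$ and $x\in E$, we have $\sigma_p(x)\le\lambda_p(x)\le C/(T-p)$ and*

$$\mathbb E\Big[\exp\Big(\frac14\sum_{r=p}^{T-1}\lambda_r(X_r)\Big)\ \Big|\ X_p=x\Big]\le C\sqrt T .$$

*Proof.* Put $\bar\sigma_p=\sigma_p/h_{p,T}$, so that $\lambda_p=h_{p,T}R_{p+1}\bar\sigma_{p+1}$. For $\lambda>0$ we have $\frac12\le(1-e^{-\lambda})^{-1}-\lambda^{-1}\le1$. Hence

$$c\le\frac1{\bar\sigma_p}-\frac1{R_{p+1}\bar\sigma_{p+1}}\le C .$$

Backward induction from $\bar\sigma_T=1$ gives

$$\frac1{1+C(T-p)}\le\bar\sigma_p\le\frac1{1+c(T-p)}.$$

The first assertion follows. In particular, $\sum_r\|\lambda_r\|_\infty^2\le C$.

Condition on $X_p=x$ and let $\Sigma=\sum_{r=p}^{T-1}\lambda_r(X_r)$. We have $\bar\sigma_p=\psi(\lambda_p)R_{p+1}\bar\sigma_{p+1}$, where

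$$\psi(\lambda)=\int_0^1e^{-\lambda t}dt\le e^{-\lambda/2+\lambda^2/8}$$

by Hoeffding's lemma. Iterating, we obtain

$$c/T\le\bar\sigma_p(x)=\mathbb E\prod_{r=p}^{T-1}\psi(\lambda_r(X_r))\le C\,\mathbb Ee^{-\Sigma/2}.\tag{2.10}$$

By Lemma 1, the increment at time $q<T$ of the Doob martingale of $\Sigma$ is bounded by

$$C\sum_{r=q}^{T-1}\frac{e^{-\gamma(r-q)}}{T-r}\le\frac C{T-q},$$

where we used $T-q\le(1+r-q)(T-r)$. These bounds are square summable, uniformly in $T$. The Azuma–Hoeffding inequality therefore gives $\mathbb Ee^{t\Sigma}\le Ce^{t\mathbb E\Sigma}$ for $|t|\le1$. With $t=-1/2$, (2.10) yields $e^{\mathbb E\Sigma/2}\le CT$. Now take $t=1/4$. $\square$

Fix an index $i$, a path $x=(x_0,\dots,x_T)$, and $s=(s_0,\dots,s_{T-1})\in[0,1]^T$. Define a perturbed system of $N-1$ particles by

$$\zeta_0=z^{(i)},\qquad\zeta_{p+1}\sim\phi_{p+1}(\zeta_p+s_p\delta_{x_p})^{\otimes(N-1)}.\tag{2.11}$$

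For $s\equiv1$ this is the conditional particle filter of Andrieu, Doucet and Holenstein [1].

We compare (2.11) with two independent objects. The first, $\zeta^{[i]}$, has the law of $\zeta_T$ for $s\equiv0$. The second, $\mathcal C$, is the population at time $T$ of the branching process with immigration which starts empty and receives, at each time $p+1\le T$, a Poisson process of immigrants with intensity $s_pQ_{p+1}(x_p,\cdot)$. We regard these immigrants as children of $x_p$.

Let $\zeta^{[i]}\oplus\mathcal C$ be obtained by writing the points of $\mathcal C$ over distinct, uniformly chosen coordinates of $\zeta^{[i]}$. If $|\mathcal C|\ge N$, we leave $\zeta^{[i]}$ unchanged.

**Lemma 6.** *Uniformly in $i,x,s$, the laws of $\zeta_T$ and $\zeta^{[i]}\oplus\mathcal C$ are within $C_TN^{-1/4}$ in total variation. Moreover, for all $i,l$,*

$$\|\operatorname{Law}(\zeta^{[i]})-\operatorname{Law}(\zeta^{[l]})\|\le C/T+C_TN^{-1/4}.\tag{2.12}$$

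*Proof.* We may assume that $N$ is large. In (2.11), colour red the descendants of the points $x_p$, and colour the other particles blue. At time $p$, let $G_b$ be the total fitness of the blue particles. Let $G_r$ be that of the red particles plus $s_pg_{p+1}(x_p)$.

The number of red particles at time $p+1$ is binomial with parameters $N-1$ and $t=G_r/(G_r+G_b)$. Given this number, the two colours reproduce independently, each by selection and mutation within its own group, with $s_p\delta_{x_p}$ included in the red group. The red coordinates are placed uniformly.

Modify the process by replacing the binomial law with the Poisson law of mean $G_r/\eta_p(g_{p+1})$. Stop it if a generation has more than $N^{1/4}$ red particles. Until then, the red particles form the branching process with immigration. Its expected total size is at most $C_T$, so stopping has probability at most $C_TN^{-1/4}$. Given the red history, the blue particles form a particle system started at $z^{(i)}$, with prescribed sizes in $[N-1-N^{1/4},N-1]$.

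Before stopping, $G_r\le CN^{1/4}$. The binomial law is then within $2Nt^2\le CN^{-1/2}$ of the Poisson law of mean $(N-1)t$. Lemma 1(ii), applied to the blue particles of the modified process, shows that

$$\mathbb E\Big[\Big|(N-1)t-\frac{G_r}{\eta_p(g_{p+1})}\Big|;\ \text{not stopped by time }p\Big]\le C_TN^{1/4}N^{-1/2}.$$

Coupling step by step, we see that the original and modified processes agree with probability at least $1-C_TN^{-1/4}$.

We next remove the dependence of the blue particles on the intermediate sizes. Deleting a uniformly chosen point from an independent sample of size $m$ leaves an independent sample of size $m-1$. The deletion multiplies the law of the next transition by $\bar L$. By (2.1), raising the size of one intermediate generation by one therefore changes the law of the last generation by at most $CN^{-1/2}$. After at most $TN^{1/4}$ such changes, all intermediate sizes equal $N-1$. The last blue generation is then distributed as $N-1-|\mathcal C|$ coordinates of $\zeta^{[i]}$. This proves the first assertion.

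For (2.12), take $x_0=z^i$ and $s=(1,0,\dots,0)$. Then $\zeta_0+s_0\delta_{x_0}=z$, so the law of $\zeta_T$ does not depend on $i$. Also $\mathbb P(\mathcal C\ne\emptyset)=\sigma_0(z^i)\le C/T$. $\square$

### 2.3. Comparison of Two Ancestral Lines

Let $M=\lfloor T^{1/4}\rfloor$. Put $\varepsilon_p=T^{-1/4}$ for $p\le M$, and $\varepsilon_p=T^{1/2}$ for $p>M$.

**Lemma 7.** *For all $i,l$, all $1\le p\le T$ and every bounded $v$,*

$$|\nu_0^i(v)-\nu_p^l(v)|^2\le\big(C\varepsilon_p+C_TN^{-1/4}\big)\,(\nu_T^i+\nu_T^l)(v^2).\tag{2.13}$$

*Also $\nu_T^i(1)\le1+C_TN^{-1/4}$.*

*Proof.* *Step 1. Isolating the ancestral line.* We use a change of measure of the kind found in [1] and in Lyons, Pemantle and Peres [19].

Write each factor $\omega$ of $\Omega_p$ as an integral over a variable $s_r$, $p\le r<T$, and set $s_r=1$ for $r<p$. Fix the indices of the ancestors at times $1,\dots,T-1$. There are $N^{T-1}$ choices, and they contribute equally.

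In the transition from $r$ to $r+1$, let the ancestor have position $x_r$, selection probability $w$ and $k$ children. Let $\zeta_r$ be the rest of generation $r$. The factor $s_r^{k-1}\rho(s_r)^{-(N-1)}$ turns the law of the $N-1$ children off the line into (2.11). The child on the line, together with the remaining factor $\rho(s_r)^{-1}$, contributes

$$\frac w{\rho(s_r)}K_{r+1}(x_r,dx_{r+1})=\frac{\eta_r(g_{r+1})}{(\zeta_r+s_r\delta_{x_r})(g_{r+1})}\,Q_{r+1}(x_r,dx_{r+1}).$$

The product of the kernels $Q$ along the line is $h_{0,T}(z^i)$ times the product of the kernels $R$. Consequently

$$\nu_p^i(v)=\mathbb E\big[W\,v(X_T,\zeta_T)\big],\qquad W=\prod_{r=0}^{T-1}\frac{N\eta_r(g_{r+1})}{(\zeta_r+s_r\delta_{X_r})(g_{r+1})}.$$

Here $X_0=z^i$, the variables $s_r$ for $r\ge p$ are independent and uniform on $[0,1]$, and $\zeta$ follows (2.11) given $X$ and $s$. By Lemma 1(ii), $\mathbb E|W-1|\le C_TN^{-1/2}$. Let $\tilde\nu_p^i$ be the law of $(X_T,\zeta^{[i]}\oplus\mathcal C)$, with the same random $X$ and $s$. Lemma 6 gives

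$$\|\nu_p^i-\tilde\nu_p^i\|\le C_TN^{-1/4},\qquad0\le p\le T.\tag{2.14}$$

This proves the last assertion of the lemma.

*Step 2. Averaging over the branches that die.* Let $\kappa_r$ be the number of immigrant children of $X_r$ whose families are present at time $T$. Given $X$ and $s$, the $\kappa_r$ are independent Poisson variables with means $s_r\lambda_r(X_r)$. Given $X$ and $\kappa$, the law of the surviving families does not depend on $s$.

Let $\mathbf P^i$ and $\mathbf E^i$ refer to this construction with $X_0=z^i$ and $s\equiv1$, and write $O=(X_T,\zeta^{[i]}\oplus\mathcal C)$. Comparing Poisson probabilities, we get

$$\tilde\nu_p^i(v)=\mathbf E^i[\Xi_p\,v(O)],\qquad\Xi_p=\prod_{r=p}^{T-1}\tilde\omega_r,\qquad\tilde\omega_r=\int_0^1s^{\kappa_r}e^{(1-s)\lambda_r(X_r)}ds .$$

Given $X$, the $\tilde\omega_r$ are independent with mean one. With $\lambda=\lambda_r(X_r)$, Hoeffding's lemma gives

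$$\mathbf E^i[\tilde\omega_r^2\mid X]=\int_0^1\!\!\int_0^1e^{\lambda(1-s)(1-s')}ds\,ds'\le e^{\lambda/4+\lambda^2/8}.$$

By Lemma 5, it follows that

$$\mathbf E^i[\Xi_p^2\mid X_p]\le C\sqrt T.\tag{2.15}$$

For $0\le p\le M$, the product $\prod_{p\le r<M}\tilde\omega_r$ has conditional variance at most $CM/T$ given $X$. Hence

$$\mathbf E^i(\Xi_p-\Xi_M)^2\le C(M/T)\sqrt T\le CT^{-1/4}.\tag{2.16}$$

*Step 3. Proof of (2.13) for the measures $\tilde\nu$.* For $p>M$, use (2.15) and the Cauchy–Schwarz inequality. For $p\le M$, (2.16) reduces the problem to comparing $\tilde\nu_M^i$ with $\tilde\nu_M^l$.

Let $\mathcal C'$ be the part of $\mathcal C$ descended from the immigrant children of $X_0,\dots,X_{M-1}$. Under $\mathbf P^i$, put $B=(X_M,\mathcal C',\zeta^{[i]})$ and call its law $\mathsf b^i$. The population $\mathcal C'$ is empty with probability at least $1-CM/T$, and $X_M$ is independent of $\zeta^{[i]}$. Lemma 1(i) and (2.12) give

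$$\|\mathsf b^i-\mathsf b^l\|\le C(M/T+e^{-\gamma M})+C_TN^{-1/4}\le CT^{-3/4}+C_TN^{-1/4}.$$

By the Markov property, the conditional law of $(\Xi_M,O)$ given $B$ does not depend on $i$. By (2.15), $\mathbf E[\Xi_Mv(O)\mid B]^2\le C\sqrt T\,\mathbf E[v(O)^2\mid B]$. Integrate $\mathbf E[\Xi_Mv(O)\mid B]$ against $\mathsf b^i-\mathsf b^l$ and apply the Cauchy–Schwarz inequality. This yields

$$|\tilde\nu_M^i(v)-\tilde\nu_M^l(v)|^2\le C\sqrt T\,\|\mathsf b^i-\mathsf b^l\|\,(\tilde\nu_T^i+\tilde\nu_T^l)(v^2),$$

which is the required bound.

*Step 4. Return to the particle system.* Put $\alpha=\nu_0^i-\nu_p^l$ and $\mu=\nu_T^i+\nu_T^l$, and define $\tilde\alpha,\tilde\mu$ in the same way. Since $\Omega_0,\Omega_p\le C_T$, the density $\varphi=d\alpha/d\mu$ has a version bounded by $C_T$ everywhere. By (2.14) and Step 3,

$$\mu(\varphi^2)=2\alpha(\varphi)-\mu(\varphi^2)\le2\tilde\alpha(\varphi)-\tilde\mu(\varphi^2)+C_TN^{-1/4}\le C\varepsilon_p+C_TN^{-1/4}.$$

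The last step uses $2\sqrt{xy}-y\le x$. Since $\alpha(v)^2\le\mu(\varphi^2)\mu(v^2)$, the lemma follows. $\square$

### 2.4. End of the Proof

*Proof of Proposition 1.* Average (2.13) over $l$ with the weights $\theta_l$, and insert the result in Lemma 4. Since $|\chi_p|\le Ce^{-\gamma p}$ and $\nu_T(u^2)=U^2$, we obtain

$$|D_iH_0(z)|\le\big(CT^{-1/8}+C_TN^{-1/8}\big)\big(\nu_T^i(u^2)+U^2\big)^{1/2}+|e_i| .$$

As $\theta_i\ge c/N$, we have $\sum_i\nu_T^i(u^2)\le CNU^2$. We also have $\nu_T^i(u^2)\le(1+C_TN^{-1/4})\|u\|_\infty^2$. With (2.6), these bounds give

$$\Gamma(H_0)^{1/2}\le\big(CT^{-1/8}+C_TN^{-1/8}\big)\big(P_{0,T+1}\Gamma(F)\big)^{1/2},$$

$$\Delta(H_0)\le\big(CT^{-1/8}+C_TN^{-1/8}\big)\Delta(F).$$

Choose first $T$ and then $N_0$ so that the common factor is at most $1/2$ for $N\ge N_0$. $\square$

We need one more observation. Let $H_q=P_{q,n}F$. The sequence $H_q(\xi_q)$ is a martingale, and the coordinates of $\xi_q$ are independent given the past. Applying (1.1) to each increment gives

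$$\operatorname{Var}F(\xi_n)\le\sum_{q=p}^n\mathbb E\,\Gamma(H_q)(\xi_q)\tag{2.17}$$

for the system started from $(p,\mu)$. If $\xi_p$ is deterministic, the same bound holds without the term $q=p$.

*Proof of Theorem 1.* For $N\ge N_0$, iterate Proposition 1 and use (2.4) for the at most $T$ remaining steps.

Let $2\le N<N_0$. Choose $m$ with $\Lambda e^{-\gamma m}\le1$, and start at time $p$ from a configuration $z$ with at most $N$ points. Consider the event that particle $1$ selects particle $1$ as its parent $m$ times in a row, and that all particles select it at the next step. Since $K_{p+1}\cdots K_{p+m}(x,\cdot)\ge a^{-2m}\phi_{p,p+m}(\delta_x)$, this event shows that

$$P_{p,p+m+1}(z,\cdot)\ge c\int\phi_{p,p+m}(\delta_{z^1})(dy)\,K_{p+m+1}(y,\cdot)^{\otimes N}.$$

Any two of the measures $\phi_{p,p+m}(\delta_x)$ have a common part of mass at least $1/2$. Hence, for all configurations $z,z'$ with at most $N$ points and all $k\ge1$,

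$$\|P_{p,p+k}(z,\cdot)-P_{p,p+k}(z',\cdot)\|\le Ce^{-ck}.$$

The oscillation of $F$ is at most $2N_0\Delta(F)$, so (1.4) follows.

The density of $P_{p,p+k}(z^{(i)},\cdot)$ with respect to $P_{p,p+k}(z,\cdot)$ is a conditional expectation of $L_i$. It is thus bounded by $C$, and by the last display its variance is at most $Ce^{-ck}$. Therefore

$$\Gamma(P_{p,p+k}F)(z)\le Ce^{-ck}\operatorname{Var}\big(F(\xi_{p+k})\mid\xi_p=z\big).$$

Let $B_k$ be the best constant in $\Gamma(P_{p,p+k}F)\le B_kP_{p,p+k}\Gamma(F)$, over all $p$ and $F$. Then $B_0\le1$, and (2.17) gives $B_k\le Ce^{-ck}\sum_{r<k}B_r$. The partial sums of the $B_k$ are therefore bounded by $\prod_k(1+Ce^{-ck})<\infty$. So $B_k\le Ce^{-ck}$, which is (1.3). $\square$

## 3. CONCENTRATION, MIXING AND STABILITY

This section proves Theorem 2.

### 3.1. Consequences of Stability

Theorem 1 shows that (a) implies (b). By (2.17), (b) implies (c).

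*Proof that (a) implies (d).* Let $G$ be a statistic of independent variables with $\Delta(G)\le1$. We first recall why

$$\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{2\Gamma(G)}.\tag{3.1}$$

The argument goes back to Bobkov and Götze [3]. Write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. The modified logarithmic Sobolev inequality [5, Theorem 6.6] states that

$$\operatorname{Ent}(e^{tG})\le\sum_j\mathbb E\big[e^{tG}\big(e^{-tD_jG}-1+tD_jG\big)\big].$$

For $0<t\le1$ the right side is at most $t^2\mathbb E[e^{tG}\Gamma(G)]$. By the variational formula for entropy, this is at most

$$\frac t2\Big(\operatorname{Ent}(e^{tG})+\mathbb Ee^{tG}\,\log\mathbb Ee^{2t\Gamma(G)}\Big).$$

Rearranging and using Jensen's inequality, we get $\operatorname{Ent}(e^{tG})\le t^2\,\mathbb Ee^{tG}\log\mathbb Ee^{2\Gamma(G)}$. In other words, the derivative of $t^{-1}\log\mathbb Ee^{tG}$ is at most $\log\mathbb Ee^{2\Gamma(G)}$. Integration over $(0,1]$ gives (3.1).

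Now let $H_q=P_{q,n}F$, and write $F(\xi_n)-\mathbb EF(\xi_n)=\sum_{q=p}^nZ_q$, where $Z_q$ is $H_q(\xi_q)$ centred given the past. With $c$ from Theorem 1, choose weights $t_q$ proportional to $e^{-c(n-q)/2}$ and adding up to one. Then

$$\Delta(H_q/t_q)\le C\Delta(F),\qquad\Gamma(H_q/t_q)\le C\,P_{q,n}\Gamma(F).$$

Suppose that $C\Delta(F)\le1$. Convexity, the conditional form of (3.1) and Jensen's inequality give

$$\mathbb Ee^{\sum_qZ_q}\le\sum_qt_q\,\mathbb Ee^{Z_q/t_q}\le\sum_qt_q\,\mathbb Ee^{2CP_{q,n}\Gamma(F)(\xi_q)}\le\mathbb Ee^{2C\Gamma(F)(\xi_n)}.\qquad\square$$

*Proof that (d) implies (e).* We follow the argument of Boucheron, Lugosi and Massart [4] for product measures. Let $F=d(\cdot,A)^2$, and define $F^{(j)}$ in the same way with the $j$th coordinate omitted. These functions are Borel, because the projections of $A$ are compact.

By the minimax theorem, $d(x,A)$ is the Euclidean distance from $0$ to the convex hull of the vectors $(1_{\{x^j\ne y^j\}})_j$, $y\in A$. This shows that $0\le D_jF\le1$. If $\alpha$ attains the supremum defining $d(x,A)$, then $\sqrt{F^{(j)}}\ge\sqrt F-\alpha_j$. Hence $D_jF\le2\alpha_j\sqrt F$ and $\Gamma(F)\le4F$.

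Let $t=1/(8C)$, with $C$ from (d), and evaluate $F$ at $\xi_n$. Applying (d) to $tF$ gives

$$\mathbb Ee^{t(F-\mathbb EF)}\le\mathbb Ee^{tF/2}\le(\mathbb Ee^{tF})^{1/2}.$$

Thus $\mathbb Ee^{tF}\le e^{2t\mathbb EF}$, and by Jensen's inequality $\mathbb Ee^{tF/8}\le e^{t\mathbb EF/4}$. Since $F=0$ on $A$, applying (d) to $-tF/2$ gives

$$\mathbb P(\xi_n\in A)\,e^{t\mathbb EF/2}\le\mathbb Ee^{tF/8}\le e^{t\mathbb EF/4}.$$

Together these bounds yield $\mathbb P(\xi_n\in A)\,\mathbb Ee^{tF/8}\le1$. $\square$

*Proof that (a) implies (f).* We may assume $q<n$. Apply in turn (c), (1.3) and the last inequality in (2.4):

$$\begin{aligned}\operatorname{Var}P_{q,n}G(\xi_q)&\le C\,\mathbb E\,\Gamma(P_{q,n}G)(\xi_q)\\&\le Ce^{-c(n-q)}\,\mathbb E\,\Gamma(P_{n-1,n}G)(\xi_{n-1})\le Ce^{-c(n-q)}\operatorname{Var}G(\xi_n).\end{aligned}$$

The Markov property and the Cauchy–Schwarz inequality complete the proof. $\square$

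### 3.2. Necessity of Stability

Here we assume only (H1). We show that each of (c), (e) and (f) implies (a), which completes the proof of Theorem 2.

Start the system from $(p,\mu)$, and define $Q_{q,n}$ and $h_{q,n}$ as in Section 2, with $\pi_q$ in place of $\eta_q$. For a bounded function $f$ and $p\le q\le n$, put

$$f_q=Q_{q,n}(f-\pi_n(f)),\qquad v_q=\pi_q(f_q^2),\qquad V_q=\sum_{r=p}^qv_r,\qquad W_q=\sqrt N\,\pi_q^N(f_q).$$

We use the classical central limit theorem and moment bounds for the particle system [9, Chapter 9 and Theorem 7.4.4]. As $N\to\infty$, the vector $(W_p,W_{p+1}-W_p,\dots,W_n-W_{n-1})$ converges in law, and with its moments, to a vector of independent centred Gaussian variables with variances $v_p,\dots,v_n$.

**Lemma 8.** *Each of (c), (e) and (f) implies that $V_n\le C_0v_n$, for a constant $C_0>1$ independent of $p,\mu,n,f$.*

*Proof.* Under (c), take $F(x)=\sum_jf_n(x^j)$ with $D_jF=f_n(x^j)$. Divide by $N$ and let $N\to\infty$.

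Assume (e), and first let $f\ge0$. Let $m$ be a median of $S=\sum_jf(\xi_n^j)$. Choose a compact set $A\subset\{x:\sum_jf(x^j)\le m\}$ with $\mathbb P(\xi_n\in A)\ge1/3$. By the definition of the convex distance,

$$S\le m+d(\xi_n,A)\big(N\pi_n^N(f^2)\big)^{1/2}.$$

By (e), there is a constant $C'$ such that $d(\xi_n,A)\le C'$ with probability at least $0.9$. The variable $(S-m)/\sqrt N$ converges in law to a centred Gaussian of variance $V_n$, whose $0.9$-quantile is at least $V_n^{1/2}$. Hence $V_n\le C'^2\pi_n(f^2)$. For general $f$, apply this to the positive and negative parts of $f-\pi_n(f)$, and use that $V_n^{1/2}$ is a seminorm in $f$.

Assume (f). Since $\operatorname{Cov}(W_q,W_n)\to V_q$, we get $V_q\le Ce^{-c(n-q)}V_n$. Choose $k\ge1$ with $Ce^{-ck}\le1/2$. Then $V_n\le2\sum_{r>n-k}v_r$, the sum being restricted to $p\le r\le n$. The Cauchy–Schwarz inequality and the bound $Q_r1\le a^2$ give $v_{r-1}\le a^2v_r$. So $V_n\le2ka^{2k}v_n$. $\square$

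**Lemma 9.** *The conclusion of Lemma 8 implies (H2).*

*Proof.* The first step is the discrete form of an argument of Datko [8]. Apply the assumed bound at time $q$ to the function $f_q$, which is centred under $\pi_q$. This gives $V_q\le C_0(V_q-V_{q-1})$ for $p<q\le n$. Therefore, if $\|f\|_\infty\le1$,

$$v_p=V_p\le(1-1/C_0)^{n-p}V_n\le C_0(1-1/C_0)^{n-p}.$$

Fix $x\ne y$. The ratio $h_{p,n}(x)/h_{p,n}(y)$ does not depend on $\mu$. We can thus choose $\mu$ supported by $\{x,y\}$ with

$$\mu(\{x\})h_{p,n}(x)=\mu(\{y\})h_{p,n}(y)=1/2 .$$

For this choice, $\pi_n$ is the average of $\phi_{p,n}(\delta_x)$ and $\phi_{p,n}(\delta_y)$, and

$$\tfrac12\big|\phi_{p,n}(\delta_x)(f)-\phi_{p,n}(\delta_y)(f)\big|=\mu(|f_p|)\le v_p^{1/2}.$$

This proves (H2) for Dirac masses. Every measure $\phi_{p,n}(\mu')$ is a mixture of the measures $\phi_{p,n}(\delta_x)$, so (H2) holds in general. $\square$

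## 4. APPLICATIONS

In Sections 4.1 and 4.2 we assume (H1) and (H2). The constants depend only on $a,\Lambda,\gamma$.

### 4.1. Nonlinear Statistics of the Particles

*The jackknife.* Let $t$ be a square integrable symmetric estimator, defined on samples of sizes $N$ and $N-1$. Theorem 2(c) gives

$$\operatorname{Var}t(\xi_n)\le C\,\mathbb E\sum_j\big(t(\xi_n)-t(\xi_n^{(j)})\big)^2 .$$

The sum is computed from the current particles of one run, without their genealogy. On average, it cannot underestimate the variance by more than a fixed factor, whatever the estimator and the time.

Applying (c) after subtracting a linear statistic gives, for every bounded $f$,

$$N\operatorname{Var}\big(t(\xi_n)-\pi_n^N(f)\big)\le C\,\mathbb E\Big(N\big(t(\xi_n)-t(\xi_n^{(1)})\big)-f(\xi_n^1)\Big)^2 .$$

So the centred estimator inherits the central limit theorem for $\pi_n^N(f)$ whenever the right side tends to zero.

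*Quantiles and extremes.* Let $Y_1\ge\dots\ge Y_N$ be the ordered values of a bounded function over the particles at time $n$. Deleting one of the $k$ highest particles replaces $Y_k$ by $Y_{k+1}$, and deleting any other has no effect. Hence, for every $k<N$,

$$\operatorname{Var}Y_k\le Ck\,\mathbb E(Y_k-Y_{k+1})^2 .$$

For independent samples, with $C=1$, this is due to Boucheron and Thomas [6].

*Genetic diversity.* Let $R$ be the number of distinct types in generation $n$, and $R_1$ the number of types carried by a single particle. Then $\Gamma(R)=R_1$, so $\operatorname{Var}R\le C\,\mathbb ER_1$.

*Empirical processes.* Let $\mathscr F$ be a countable uniformly bounded class and $Z=\sup_{f\in\mathscr F}\sum_jf(\xi_n^j)$. With no entropy condition,

$$\operatorname{Var}Z\le C\,\mathbb E\sup_{f\in\mathscr F}\sum_jf(\xi_n^j)^2 .$$

It suffices to treat finite classes. Let $f_*$ attain $Z$, and let $f_j$ attain the supremum with particle $j$ omitted. Then $f_j(\xi_n^j)\le D_jZ\le f_*(\xi_n^j)$. Given the past, $f_j$ is independent of $\xi_n^j$ and the particles are identically distributed. It follows that $\mathbb E\Gamma(Z)\le2\,\mathbb E\sup_f\sum_jf(\xi_n^j)^2$.

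### 4.2. Long Time Behaviour of the Population

Take $F^{(j)}=0$ in (1.4). If $z,z'\in E^N$ differ in $k$ coordinates, then

$$\|P_{p,n}(z,\cdot)-P_{p,n}(z',\cdot)\|\le Ck\,e^{-c(n-p)}.$$

A single particle is therefore forgotten in a time independent of $N$, and the whole configuration in time $O(\log N)$. This extends the forgetting bound of [17] to all models satisfying (H1) and (H2).

If $g_n$ and $K_n$ do not depend on $n$, the chain is the Wright–Fisher model with selection and mutation on the type space $E$. The last bound shows that it has a unique invariant law, to which it converges in total variation. Statements (c)–(f) pass to the limit. In particular, on the centred square integrable functions, the transition operator has spectral radius at most $e^{-c}$ for every $N$. Neither reversibility nor a formula for the invariant law is needed.

### 4.3. The Nonlinear Filtering Problem

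Let a signal $(\mathsf X_n)$ have transition kernels $K_n$ satisfying (1.2). Suppose that it is observed through

$$\mathsf Y_n=b_n(\mathsf X_{n-1})+\mathsf V_n,\qquad|b_n|\le b,$$

where the $\mathsf V_n\in\mathbb R^d$ are independent of each other and of the signal. Assume that they have density $e^{-\Phi}$ with $\Phi$ Lipschitz, of constant $\ell$. Bilateral exponential, logistic and Student noises are examples.

Given an observation record $(y_n)$, the conditional law of $\mathsf X_n$ given $\mathsf Y_1,\dots,\mathsf Y_n$ solves $\pi_n=\phi_n(\pi_{n-1})$ with

$$g_n(x)=\exp\big(\Phi(y_n)-\Phi(y_n-b_n(x))\big).$$

Then (H1) holds with $a=e^{b\ell}$, and (H2) holds with constants that do not depend on the record. Theorem 1, statements (b)–(f) of Theorem 2 and the bounds of Section 4.1 thus hold conditionally on every record with the same constants. They can therefore also be averaged over the observations, whether or not these come from the model.

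For Gaussian noise, (H1) holds along bounded records, and the same conclusions apply to these. Unbounded Gaussian records, vanishing fitness functions and selection schemes other than the multinomial one are not covered by our proofs.
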